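# Stochastic Implicit Proximal Point Algorithms for Minimax Problems with Near-Optimal Complexity and Polylogarithmic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fastest implicit methods for a minimax problem with $N$ components keep a table of $N$ dual vectors. Known methods without a table, such as implicit SVRG, have polynomially worse guarantees. This paper shows that the table can be removed at a polylogarithmic cost. For a sum of $N$ arbitrary maximal monotone operators, we reach a primal–dual residual $\rho$ from initial distance $R$ with $\widetilde O(N+\sqrt N R/\rho)$ resolvent calls. The number of stored vectors is polylogarithmic in $R/\rho$ and does not grow with $N$. For smooth strongly-convex–strongly-concave problems with nonlinear coupling, we obtain linear convergence with $\widetilde O(N+\sqrt{N\kappa})$ calls per halving of the error. In a range of parameters this is polynomially faster than every gradient method. For nonsmooth convex–concave problems, the table-free complexity improves from $\varepsilon^{-2}$ to $\widetilde O(N+\sqrt N/\varepsilon)$.

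**Keywords:** minimax problem; stochastic proximal point method; resolvent splitting; lifting; memory.

## 1. Introduction

### 1.1. Problem setting

We consider the finite-sum minimax problem
$$
\min_x\max_y\ \mathcal L(x,y):=\varphi(x)+\frac1N\sum_{i=1}^NF_i(x,y)-\psi(y),\tag{1.1}
$$
where each $F_i$ is convex–concave and $\varphi,\psi$ are proper, closed and convex. With $z=(x,y)\in\mathbb R^d$, its optimality condition is an inclusion between maximal monotone operators,
$$
0\in T_0z+\frac1N\sum_{i=1}^NT_iz.\tag{1.2}
$$

Zhu, Wang and Dai [1] combine implicit (proximal) steps on the components with SVRG variance reduction, so their storage does not grow with $N$. Their analysis, however, keeps the step size below the inverse smoothness constant, as for an explicit method. This leaves a basic question open. Can the full speed of implicit steps be obtained without storing one vector per component?

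### 1.2. Applications

**Robust learning.** Let sample $i$ have convex loss $\ell_i$ and belong to group $k(i)$. Minimizing the worst group loss leads to $F_i(x,y)=y_{k(i)}\ell_i(x)$ on $y\ge0$. The coupling is nonlinear and may be nonsmooth.

**Equilibria with many constraints.** If $T_i$ is the normal cone of a set $C_i$, then (1.2) describes an equilibrium over $\bigcap_iC_i$. An implicit step is a projection, and the table consists of all the multipliers.

### 1.3. Related work

Product-space splitting [2], Point-SAGA [3, 4] and stochastic PDHG [5] are fast, and all keep $N$ dual vectors. Ryu [6], for three operators, and Malitsky and Tam [7], in general, proved that such lifting is unavoidable for frugal splittings. A fixed-point method that handles every sum of $N$ maximal monotone operators, using each resolvent once per iteration, needs $N-1$ vectors.

Table-free implicit methods with diminishing steps go back to Passty [8]. Variance-reduced versions appear in [1, 9, 10, 11]. For minimization, smoothing and acceleration already give near-optimal table-free methods [12, 13]. That approach needs a convex objective and does not extend to general monotone operators.

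For nonsmooth minimax problems, the best table-free bound we know is the $O(\varepsilon^{-2})$ of stochastic approximation [14]. For smooth problems, let $\kappa_x,\kappa_y,\kappa_{xy}$ be the block condition numbers of Section 2.1, and put
$$
\kappa=\kappa_x+\kappa_y+\kappa_{xy}^2 .
$$
Variance-reduced extragradient methods halve the error with $O(N+\kappa)$ calls, by cocoercivity [15], or with $O(N+\sqrt N(\kappa_x+\kappa_y+\kappa_{xy}))$ calls [16]. Podlipnova et al. [17, Thm. 2.4] recently proved that every gradient method, randomized or not, needs
$$
\Omega\Big(\sqrt{\kappa+\kappa_{xy}\sqrt{\kappa_x\kappa_y}}\Big)\tag{1.3}
$$
calls. We know of no earlier table-free implicit method that goes below this bound.

### 1.4. Contributions

Firstly, we solve (1.2) for arbitrary maximal monotone operators with $\widetilde O(N+\sqrt NR/\rho)$ calls and polylogarithmically many vectors (Theorem 5.1). Thus the lifting barrier of [6, 7] disappears for randomized methods that may re-evaluate resolvents.

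Secondly, we obtain $\widetilde O((N+\sqrt{N\kappa})\log(1/\varepsilon))$ calls for smooth strongly-convex–strongly-concave problems, and $\widetilde O(N+\sqrt N/\varepsilon)$ calls for nonsmooth convex–concave problems (Theorems 5.2 and 5.3). Up to logarithms, these match lower bounds that allow unlimited memory. Such counts are to be expected with a table, and what is new is the storage.

Finally, $O(\log\kappa)$ vectors suffice in the smooth case if the exponent of $\kappa$ is raised by an arbitrarily small amount (Theorem 6.2).

The method regenerates each table entry from a short random sample of past primal iterates, and it draws on several known ideas.

- The outer step is Rockafellar's proximal method of multipliers [18], and its subproblem is solved by SVRG [19, 20].
- The sampling resembles Maurey's empirical method, and is organized in dyadic blocks as in Bentley and Saxe [21].
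- Its bias is removed by a randomization in the spirit of Rhee and Glynn [22].
- Lemma 4.1 uses transport estimates of the kind developed by Bravo and Cominetti [23]. It is a nonlinear relative of Dungey's results on heavy-tailed averages of linear operators [24].

### 1.5. Organization

Section 2 presents the algorithm, and Section 3 solves its subproblem. Section 4 controls the errors and the storage. Section 5 proves the main theorems. Section 6 gives the variant with logarithmic memory.

### 1.6. Preliminaries

We use standard facts on monotone operators from [25]. If $T$ is maximal monotone, its resolvent $J_T=(\mathrm{Id}+T)^{-1}$ is everywhere defined and firmly nonexpansive, and
$$
J_{\beta T^{-1}}(a)=a-\beta J_{T/\beta}(a/\beta).\tag{1.4}
$$
For a finite convex–concave $F_i$, the operator $G_i=\partial_xF_i\times\partial_y(-F_i)$ is maximal monotone [26]. Its resolvent is the implicit step on $F_i$, taken jointly in $x$ and $y$. We allow different step sizes in the two blocks.

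A *call* is one exact evaluation of a resolvent of some $T_i$, or of $T_i$ itself in the smooth case. Apart from calls, our algorithms only form linear combinations and norms of vectors. Memory is counted in vectors of $\mathbb R^d$.

A *table* is a tuple $u=(u_1,\dots,u_N)$ of such vectors. We write $\bar u=\frac1N\sum_iu_i$ and $\|u\|_N^2=\frac1N\sum_i\|u_i\|^2$.

**Definition 1.1.** A *program of length $M$* is a list of $M$ instructions common to all $i\in[N]$. When it is run with index $i$, each instruction applies a resolvent of $T_i^{-1}$ (or $T_i$ itself, in the smooth case) to a linear combination of one stored vector and the results of earlier instructions. The program *describes* $u$ if $u_i$ is a linear combination of the results, with coefficients independent of $i$.

By (1.4), an entry of such a table can be computed with $M$ calls, $O(M)$ vectors and $O(M^2)$ scalars. Every table below is held in this form.

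## 2. The Stochastic Proximal Point Method without a Table

### 2.1. Assumptions

The general result needs only the first of the following conditions. The other two describe the minimax problems to which we apply it.

**(A1)** The operators $T_0,\dots,T_N$ are maximal monotone and (1.2) has a solution.

**(A2)** Each $F_i$ is differentiable, $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$. The gradient $\nabla_xF_i$ is $L_x$-Lipschitz in $x$, the gradient $\nabla_yF_i$ is $L_y$-Lipschitz in $y$, and each is $L_{xy}$-Lipschitz in the other variable. We put
$$
\kappa_x=\frac{L_x}{\mu_x},\quad\kappa_y=\frac{L_y}{\mu_y},\quad\kappa_{xy}=\frac{L_{xy}}{\sqrt{\mu_x\mu_y}},\quad\|z\|_\mu^2=\mu_x\|x\|^2+\mu_y\|y\|^2 .
$$

**(A3)** Each $F_i$ is finite and convex–concave. The set $Z=\operatorname{dom}\varphi\times\operatorname{dom}\psi$ has diameter at most $R_Z$. All elements of $G_i(z)$ have norm at most $\Gamma$ whenever $\operatorname{dist}(z,Z)\le R_Z$.

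**Remark 2.1.** The problem in [1] also has a constraint $Ax+By=b$. Such constraints make minimax problems NP-hard in general [27], and we make no claim about that case. The saddle point assumption of [1], as stated, bounds the Lagrangian at $(x,y^*)$ from below in the multiplier for every $x\in\operatorname{dom}\varphi$. This forces $Ax$ to be constant on $\operatorname{dom}\varphi$, so the constraint can be absorbed into $\psi$.

### 2.2. Implicit proximal point method

Equip pairs $w=(z,u)$ with the norm $\|w\|^2=\|z\|^2+\|u\|_N^2$, and number their components $0,1,\dots,N$. The operator
$$
\mathcal T(z,u)=\big(T_0z+\bar u,\ (T_i^{-1}u_i-z)_{i\in[N]}\big)
$$
is monotone, because its linear part is skew. A point $z^*$ solves (1.2) exactly when $0\in\mathcal T(z^*,u^*)$ for some $u^*$.

We measure accuracy by $\operatorname{res}(w)=\operatorname{dist}(0,\mathcal Tw)$. Thus $\operatorname{res}(z,u)\le\rho$ means that there are $a\in T_0z$ and points $z_i$ with $u_i\in T_iz_i$ such that
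$$
\|a+\bar u\|^2+\frac1N\sum_i\|z_i-z\|^2\le\rho^2.\tag{2.1}
$$

For $\alpha,\beta>0$ and a center $c=(c_0,\dots,c_N)$, let $\mathcal J_{\alpha,\beta}(c)$ be the solution $w$ of
$$
\big((c_0-z)/\alpha,\ ((c_i-u_i)/\beta)_i\big)\in\mathcal Tw.\tag{2.2}
$$
This system is equivalent to
$$
u_i=U_i(z):=J_{\beta T_i^{-1}}(c_i+\beta z),\qquad 0\in Sz+\bar U(z),\tag{2.3}
$$
where $Sz=T_0z+(z-c_0)/\alpha$. Firm nonexpansiveness gives
$$
\|U_i(z)-U_i(z')\|^2\le\beta\langle U_i(z)-U_i(z'),z-z'\rangle.\tag{2.4}
$$
Hence $S+\bar U$ is maximal and strongly monotone, and (2.3) has a unique solution. Since $\mathcal T$ is monotone, $\mathcal J_{\alpha,\beta}$ is firmly nonexpansive in the norm
$$
\|w\|_{\alpha,\beta}^2=\|z\|^2/\alpha+\|u\|_N^2/\beta .
$$

We fix $\tau=\sqrt N$ and write $\mathcal J=\mathcal J_{\tau,\tau}$. Given $\theta\in(0,1]$, an *inexact step* from $c$ is a pair $(w,e)$ with
$$
w=(p,U(p))=\mathcal J(c+e),\qquad\|e\|\le\theta\|c-w\|.\tag{2.5}
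$$
Section 3 shows how to compute one. The table $U(p)$ needs one more instruction than $c$. Simply repeating such steps would therefore produce a program as long as the whole run.

### 2.3. Stochastic approximation of the history

We will shorten the program by replaying only a few steps, with larger weights. This is accurate if the total length of the steps is small. To keep that length small, we take each center to be a heavy-tailed average of the past. Let
$$
\pi_k=\frac1{k(k+1)}\ \ (k\ge1),\qquad\Pi_k=\sum_{l>k}\pi_l=\frac1{k+1}\ \ (k\ge0),\qquad(PX)_t=\sum_{k\ge1}\pi_kX_{t-k}.
$$
Define universal constants $H_k\in[0,1]$ by $H_k=0$ for $k<0$, $H_0=1$, and $H_k=(PH)_k$ for $k\ge1$.

Fix a starting pair $w^0$. A *trajectory* is a sequence of pairs of the form
$$
X_s=w^0-\sum_r\omega_rH_{s-t_r}\zeta_r\qquad(s\in\mathbb Z).\tag{2.6}
$$
The sum runs over finitely many *records* $r$, each with a time $t_r\ge1$, a pair $\zeta_r$ and a real coefficient $\omega_r$. We have $X_s=w^0$ for $s\le0$, and $X_s=(PX)_s$ whenever $s$ is not the time of a record.

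Suppose that step $t$ is an inexact step from $c^t$ to $w^t=(p^t,U(p^t))$. Put $v^t=c^t-w^t$ and
$$
\mathcal M_t(z,u)=\big(v^t_0,\ (\tau(T_i^{-1}u_i-p^t))_i\big).
$$
This operator is maximal monotone, and $v^t\in\mathcal M_tw^t$. In particular $w^t=J_{\mathcal M_t}(c^t)$. Its resolvent separates over the components:
$$
J_{\xi\mathcal M_t}(z,u)=\big(z-\xi v_0^t,\ (J_{\xi\tau T_i^{-1}}(u_i+\xi\tau p^t))_i\big).\tag{2.7}
$$

To *update $X$ at time $t$ with weight $\xi>0$* is to add a record with time $t$, coefficient $1$ and
$$
\zeta=X_t-J_{\xi\mathcal M_t}(X_t).
$$
This replaces $X_t$ by $J_{\xi\mathcal M_t}(X_t)$ and leaves $X_s$ unchanged for $s<t$. By (2.7), the record costs $O(1)$ vectors and one instruction, which refers only to $w^0$ and to the records of $X$. An update with weight $0$ does nothing.

### 2.4. Bound of variance

For a difference $\Delta$ of two trajectories, define the Hilbert seminorm
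$$
|\Delta|_t^2=\sum_{s=1}^t\Pi_{t-s}\|\Delta_s\|^2 .
$$

**Lemma 2.2.** Let $X,Y$ be trajectories whose records have times less than $t$, and let $c^t=X_t$. Let $\xi$ equal $1/q$ with probability $q$, and $0$ otherwise. At time $t$, update $X$ with weight $1$ and $Y$ with weight $\xi$. The results satisfy
$$
\mathbb E|X^+-Y^+|_t^2\le|X-Y|_{t-1}^2+(1/q-1)\|v^t\|^2.
$$

*Proof.* Put $\Delta=X-Y$. Since $v^t\in\mathcal M_tw^t$,
$$
X_t^+=w^t=J_{\xi\mathcal M_t}(w^t+\xi v^t)=J_{\xi\mathcal M_t}\big(X_t+(\xi-1)v^t\big).
$$
Hence $\|X_t^+-Y_t^+\|\le\|\Delta_t+(\xi-1)v^t\|$. The variable $\xi$ has mean $1$ and variance $1/q-1$, and $\Delta_t=(P\Delta)_t$. By convexity,
$$
\mathbb E\|X_t^+-Y_t^+\|^2\le\sum_{s=1}^{t-1}\pi_{t-s}\|\Delta_s\|^2+(1/q-1)\|v^t\|^2 .
$$
Add $\sum_{s=1}^{t-1}\Pi_{t-s}\|\Delta_s\|^2$ to both sides and use $\pi_k+\Pi_k=\Pi_{k-1}$. ∎

### 2.5. Algorithm framework

Given $R,\rho>0$, set $\sigma=\tau\rho/2$. Let $L\ge3$ be the least integer for which $K:=2^{L-2}\ge64L^3R/\sigma$, and put
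$$
\theta=\frac1{4L^2},\qquad D=2^{13}L^8,\qquad M=20DL^3.\tag{2.8}
$$

The algorithm runs on a clock with *ticks* $1,\dots,K$. Each step uses up ticks in proportion to its length. A *block* is a dyadic interval $\{a2^j+1,\dots,(a+1)2^j\}\subseteq[K]$ with $j\ge1$. The blocks form a binary tree whose leaves are the ticks.

Besides the main trajectory $X$, each open block $I$ has a sparse copy $X^I$. When $I$ closes, a fair coin either replaces $X$ by this copy or doubles the difference between them.

> **Algorithm 2.1.** Input: $w^0,R,\rho$. Set $X\equiv w^0$, $t=0$ and $k_{\rm next}=1$.
>
> For $k=1,\dots,K$:
>
> 1. **(Open)** For each block $I$ with $\min I=k$, set $X^I\leftarrow X$.
> 2. **(Step)** If $k=k_{\rm next}$, do the following.
>    - Increase $t$ by one. Compute an inexact step $(w^t,e^t)$ from $c^t=X_t$, and put $v^t=c^t-w^t$.
>    - If $\|v^t\|\le\sigma$, **return** $w^t$.
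>    - Put $n_t=\lceil\|v^t\|/\sigma\rceil$ and increase $k_{\rm next}$ by $n_t$.
>    - Update $X$ at time $t$ with weight $1$. The tick $k$ *owns* the new record.
>    - For each block $I\ni k$, with probability $q_{t,I}=\min\{1,Dn_t/|I|\}$, update $X^I$ at time $t$ with weight $1/q_{t,I}$. The block $I$ owns the new record.
> 3. **(Close)** For each block $I$ with $\max I=k$, from smallest to largest, draw a fair sign $\chi_I$ and set
> $$X\leftarrow X+\chi_I(X-X^I).$$
> If $\chi_I=-1$, delete all records owned by proper descendants of $I$.
>
> If the number of records exceeds $M$, or the loop ends, discard this run and start again.

All random choices use fresh randomness.

The deletion is legitimate. If $\chi_I=-1$, then $X$ becomes $X^I$. This trajectory and the copies of the larger open blocks use only their own records and records made before $I$ opened. Records made before $I$ opened refer only to earlier ones. Hence nothing that survives refers to a deleted record.

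## 3. A Variance-Reduced Method for Solving the Subproblem

Fix $\alpha,\beta,c$ and write $w^\circ=(z^\circ,u^\circ)=\mathcal J_{\alpha,\beta}(c)$. For $\vartheta\in(0,1]$, let
$$
\eta=\frac{\vartheta}{4\beta},\qquad m=\Big\lceil\frac{4\alpha\beta}{\vartheta^2}\Big\rceil .
$$
An *epoch* started at $w=(z^0,u)$ computes $\bar u$ and iterates
$$
z^{k+1}=J_{\eta S}\big(z^k-\eta[U_{i_k}(z^k)-u_{i_k}+\bar u]\big)
$$
with independent uniform indices $i_k$. It returns $(p,U(p))$, where $p$ is drawn uniformly from $z^1,\dots,z^m$.

Each evaluation of $J_{\eta S}$ is one resolvent call for $T_0$. An epoch evaluates $O(N+m)$ table entries and needs $O(1)$ additional vectors.

**Lemma 3.1.** An epoch satisfies $\mathbb E\|(p,U(p))-w^\circ\|_{\alpha,\beta}^2\le\vartheta\|w-w^\circ\|_{\alpha,\beta}^2$.

*Proof.* Put $a_k=\mathbb E\|z^k-z^\circ\|^2$, $b_k=\mathbb E\|U(z^k)-u^\circ\|_N^2$ and $b=\|u-u^\circ\|_N^2$. Let
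$$
g^k=U_{i_k}(z^k)-u_{i_k}+\bar u-\bar u^\circ .
$$
Then $\mathbb E\|g^k\|^2\le2b_k+2b$, and (2.4) gives $\mathbb E\langle g^k,z^k-z^\circ\rangle\ge b_k/\beta$.

We have $z^\circ=J_{\eta S}(z^\circ-\eta\bar u^\circ)$, and $J_{\eta S}$ is $(1+\eta/\alpha)^{-1}$-Lipschitz. Since $\eta\beta\le1/2$, it follows that
$$
(1+\eta/\alpha)a_{k+1}\le a_k-\eta b_k/\beta+2\eta^2b .
$$
Summing over $k=0,\dots,m$ and dividing by $\eta m$ gives
$$
\frac1m\sum_{k=1}^m\Big(\frac{a_k}\alpha+\frac{b_k}\beta\Big)\le\frac{a_0}{\eta m}+4\eta b\le\vartheta\Big(\frac{a_0}\alpha+\frac b\beta\Big).\qquad∎
$$

**Proposition 3.2.** If $c$ has a program of length $M'$, then an inexact step (2.5) can be computed with $O(M'+1)$ vectors and $O(N(M'+1)\log(2N/\theta))$ expected calls.

*Proof.* Take $\alpha=\beta=\tau$ and $\vartheta=1/2$, so that $m=16N$. Run consecutive epochs, starting from $c$. After an epoch with output $(p',U(p'))$, compute
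$$
p=J_{S/\tau}\big(p'-\bar U(p')/\tau\big),\qquad e_0=\tau\big[\tau(p'-p)-\bar U(p')+\bar U(p)\big].
$$
Then $e_0/\tau\in Sp+\bar U(p)$. Hence $w=(p,U(p))$ equals $\mathcal J(c+e)$ with $e=(e_0,0)$. Stop if $\|e\|\le\theta\|c-w\|$. This test evaluates $O(N)$ entries.

By (2.4), the map $\mathrm{Id}-\bar U/\tau$ is nonexpansive. So is $p'\mapsto p$, and it fixes $z^\circ$. Therefore
$$
\|e\|\le\tau^2\|p-p'\|\le2N\|p'-z^\circ\|.
$$
Since $\|c-w\|\ge\|c-w^\circ\|-\|e\|$, the test succeeds once $\|e\|\le\frac\theta2\|c-w^\circ\|$. If $c=w^\circ$, this holds after the first epoch. Otherwise Lemma 3.1 and Markov's inequality show that more than $k$ epochs are needed with probability at most $16N^2\theta^{-2}2^{-k}$. ∎

## 4. Controlling the Inexactness of the Update

The first lemma explains the choice of $\pi$. An error increases the total length of all later steps by only a polylogarithmic multiple of its own size. Write $\lambda_n=\sum_{k=1}^n1/k$.

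**Lemma 4.1.** Let $\mathcal J$ be nonexpansive with fixed point $w^*$. Let $(Y_t)_{t\le n}$ satisfy $Y_t=w^*$ for $t\le0$, and put $\mathcal E=\sum_{t=1}^n\|Y_t-\mathcal J((PY)_t)\|$. Then
$$
\sum_{t=1}^n\|Y_t-(PY)_t\|\le2\lambda_n(1+\lambda_n)\,\mathcal E .
$$

*Proof.* By induction, $\|Y_t-w^*\|$ is at most the sum of the first $t$ terms of $\mathcal E$. Hence, for every gap $g\ge1$,
$$
\Phi(g):=\sum_{t\le n}\|Y_t-Y_{t-g}\|\le2n\mathcal E.\tag{4.1}
$$

We next derive a recursion for $\Phi$. We have
$$
(PY)_t-(PY)_{t-g}=\sum_{k=1}^g\pi_kY_{t-k}-\sum_{l\ge1}(\pi_l-\pi_{l+g})Y_{t-g-l}.
$$
Both families of weights are nonnegative and have total mass $g/(g+1)$. Let $\mathsf k,\mathsf l$ be independent random integers distributed according to the normalized weights, and put $\mathsf g=g+\mathsf l-\mathsf k\ge1$. The difference above equals
$$
\frac g{g+1}\,\mathbb E\big[Y_{t-\mathsf k}-Y_{t-\mathsf k-\mathsf g}\big].
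$$
For $t\le0$ the identity $Y_t=\mathcal J((PY)_t)$ holds exactly. Using nonexpansiveness and summing over $t\le n$, we obtain
$$
\Phi(g)\le2\mathcal E+\frac g{g+1}\,\mathbb E\,\Phi(\mathsf g).\tag{4.2}
$$

The means of $\mathsf l$ and $\mathsf k$ are given by
$$
\frac g{g+1}\mathbb E\,\mathsf l=\sum_{j\ge0}(\Pi_j-\Pi_{j+g})=\sum_{j=0}^{g-1}\Pi_j,\qquad\frac g{g+1}\mathbb E\,\mathsf k=\sum_{j=1}^g\Pi_j .
$$
The right-hand sides differ by $\Pi_0-\Pi_g=g/(g+1)$. Hence $\mathbb E\,\mathsf g=g+1$.

Define a comparison function by
$$
\phi(g)=g\Big(1+\sum_{k=g}^{n-1}\frac1k\Big)\quad(1\le g\le n),\qquad\phi(g)=n\quad(g\ge n).
$$
Its increments $\phi(g+1)-\phi(g)=\sum_{k=g+1}^{n-1}1/k$ are nonincreasing. By Jensen's inequality, $\mathbb E\phi(\mathsf g)\le\phi(g+1)$. Moreover,
$$
\phi(g)=1+\frac g{g+1}\phi(g+1)\qquad(g<n).
$$

Suppose that $\delta=\sup_g[\Phi(g)-2\mathcal E\phi(g)]$ were positive. By (4.1), it would be attained at some $g<n$. Then (4.2) would give $\delta\le\frac g{g+1}\delta$, a contradiction. Thus
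$$
\Phi(g)\le2\mathcal E\phi(g)\le2\mathcal E(1+\lambda_n)\min\{g,n\}.
$$
The claim follows from $\sum_t\|Y_t-(PY)_t\|\le\sum_g\pi_g\Phi(g)$ and $\sum_g\pi_g\min\{g,n\}=\lambda_n$. ∎

In the rest of this section we study one run of Algorithm 2.1 without the cap $M$. If the run returns, we let the remaining ticks pass without steps, so that every block closes. A step is *complete* if it does not return.

Let $t_I$ be the number of complete steps when $I$ closes. Let $\Delta^I$ be the value of $X-X^I$ just before $\chi_I$ is drawn, and put $\delta_I=|\Delta^I|_{t_I}$.

**Lemma 4.2.** We have $\mathbb E\sum_I\delta_I\le K\sigma\sqrt{2L^3/D}$.

*Proof.* While $I$ is open, follow the quantity $|X-X^I|_t^2$, where $t$ is the current number of complete steps. It starts at zero and changes in two ways.

At a complete step, Lemma 2.2 bounds its conditional expected increase by $(1/q_{t,I}-1)\|v^t\|^2$. This vanishes if $q_{t,I}=1$. Otherwise $n_t<|I|$, and the bound is at most $|I|\sigma^2n_t/D$. The numbers $n_t$ of all complete steps in $I$ except the last sum to at most $|I|$. These bounds therefore total at most $2|I|^2\sigma^2/D$.

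When a block $I'\subsetneq I$ closes, $\chi_{I'}\Delta^{I'}$ is added to $X-X^I$. The sign is fair, so the cross term vanishes and the conditional expected increase is exactly $\delta_{I'}^2$.

Consequently
$$
\mathbb E\delta_I^2\le\frac{2|I|^2\sigma^2}D+\sum_{I'\subsetneq I}\mathbb E\delta_{I'}^2 .
$$
Put $B_I=\sum_{I'\subseteq I}\mathbb E\delta_{I'}^2$, with $B=0$ for a tick. If $|I|=2^j$ and $I_1,I_2$ are the children of $I$, then
$$
B_I\le2(B_{I_1}+B_{I_2})+2\cdot4^j\sigma^2/D .
$$
Induction gives $B_I\le2j\,4^j\sigma^2/D$, so $\mathbb E\delta_I\le|I|\sigma\sqrt{2L/D}$. There are fewer than $L$ levels, and the lengths of the blocks on each level sum to $K$. ∎

**Proposition 4.3.** If $\|w^0-w^*\|\le R$ for some zero $w^*$ of $\mathcal T$, the run fails to return with probability at most $1/4$.

*Proof.* Let $n\le K$ be the number of complete steps, and let $V=\sum_{t=1}^n\|v^t\|$. Note that $1+\lambda_n\le L$. Set $Y_t=w^t$ for $1\le t\le n$, and $Y_t=w^*$ for $t\le0$.

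After step $s$ we have $X_s=w^s$, and this value changes later only when a block closes. Since $c^t=(PX)_t$ just before step $t$,
$$
f^t:=c^t-(PY)_t=\Pi_{t-1}(w^0-w^*)+\sum_{I:\,t_I<t}\chi_I\sum_{s=1}^{t_I}\pi_{t-s}\Delta_s^I .
$$
Summing over $t$ and applying the Cauchy–Schwarz inequality gives
$$
W:=\sum_{t=1}^n\|f^t\|\le LR+\sum_I\sum_{s=1}^{t_I}\Pi_{t_I-s}\|\Delta_s^I\|\le LR+\sqrt L\sum_I\delta_I .
$$

By (2.5), $Y_t=\mathcal J((PY)_t+f^t+e^t)$. Lemma 4.1 therefore applies with $\mathcal E\le W+\theta V$, and
$$
V\le W+2L(L-1)(W+\theta V)\le2L^2W+V/2 .
$$
Hence $V\le4L^2W$. Lemma 4.2 and the choice of parameters now give
$$
\mathbb EV\le4L^3R+4L^4K\sigma\sqrt{2/D}\le K\sigma/8 .
$$

If the run does not return, then $\sum_tn_t\ge K$. Every complete step has $\|v^t\|>\sigma$, so $n_t\le2\|v^t\|/\sigma$ and $V\ge K\sigma/2$. Markov's inequality finishes the proof. ∎

It remains to count the records. The fair coin makes their owners a critical branching process.

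**Lemma 4.4.** With probability at least $3/4$, the run never holds more than $M$ records.

*Proof.* The probabilities $q_{t,I}$ of the steps in a block $I$ always sum to at most $D+1$. By successive conditioning, the number $r_I$ of records owned by $I$ satisfies
$$
\mathbb E\,\mathrm e^{r_I}\le\mathrm e^{(\mathrm e-1)(D+1)}.
$$
Thus $\Pr(r_I>4D)\le\mathrm e^{-D}$. Some block owns more than $4D$ records with probability at most $K\mathrm e^{-D}\le1/8$.

Next we count owners. When $I$ has just closed, let $C_I$ be the number of nodes in its subtree that have not been subject to a deletion. Then $C=1$ for a tick, and
$$
C_I=1+\mathbf 1[\chi_I=1]\,(C_{I_1}+C_{I_2}).
$$
Put $a=1/(2L^2)$ and $m_j=\ln\mathbb E\,\mathrm e^{aC_I}$ for $|I|=2^j$. The signs are independent, so $m_0=a$ and
$$
m_j=a+m_{j-1}+\ln\cosh m_{j-1}\le a+m_{j-1}+m_{j-1}^2/2 .
$$
Induction gives $m_j\le2(j+1)a\le1/L$.

At any moment, the finished nodes form at most $L$ disjoint full subtrees. Fewer than $2K$ such configurations occur, and they are deterministic. For each one, independence gives $\mathbb E\exp(a\sum C_I)\le\mathrm e$, where the sum is over the roots. Hence $\sum C_I>4L^3$ has probability at most $\mathrm e^{1-2L}$. The union bound is $2K\mathrm e^{1-2L}\le1/8$.

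At most $L$ further nodes are open. Outside the two exceptional events there are therefore at most $4D(4L^3+L)\le M$ records. ∎

## 5. Convergence Analysis

**Theorem 5.1.** Let (A1) hold. Suppose that $w^0$ has a program of length $M_0$ and lies within distance $R$ of a zero of $\mathcal T$. Put
$$
\ell=\log\Big(2+\frac R{\sqrt N\rho}\Big).
$$
Almost surely, Algorithm 2.1 returns a pair $w$ with $\operatorname{res}(w)\le\rho$, described by a program of length $M_0+O(\ell^{11})$. It always stores $O(M_0+\ell^{11})$ vectors. Its expected number of calls is
$$
O\Big(\Big(N+\frac{\sqrt NR}\rho\Big)\,\ell^3\,(M_0+\ell^{11})\log(2+N\ell)\Big).
$$
All implied constants are absolute. For $w^0=(z^0,0)$ one has $M_0=0$.

*Proof.* By (2.5), $(v^t+e^t)/\tau\in\mathcal Tw^t$. On return, the norm of this element is at most $2\sigma/\tau=\rho$.

The minimality of $L$ gives $L=O(\ell)$ and $K\le2+128L^3R/\sigma$. The cap on the records keeps the program length at most $M_0+M+O(1)$, which proves the storage bounds.

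A run makes at most $K$ steps, and Proposition 3.2 bounds the conditional expected cost of each. By Proposition 4.3 and Lemma 4.4, a run returns with probability at least $1/2$. The runs are independent, so the total expected cost is at most twice that of one run. ∎

**Theorem 5.2.** Let (A2) hold, let $z^*$ be the saddle point of (1.1), and suppose that $\|z^0-z^*\|_\mu\le R_0$. For $0<\varepsilon\le R_0$, a point with $\|z-z^*\|_\mu\le\varepsilon$ can be computed with $O(\log^{12}\kappa)$ stored vectors and
$$
O\big((N+\sqrt{N\kappa})\operatorname{polylog}(N\kappa)\log(2R_0/\varepsilon)\big)
$$
expected calls.

*Proof.* Rescale $x$ and $y$ so that $\mu_x=\mu_y=1$. Fix $z,z'$ and put $h=z-z'$ and $g=G_i(z)-G_i(z')-h/2$. We claim that
$$
\|g\|^2\le4\kappa\langle g,h\rangle.\tag{5.1}
$$
Mollification preserves (A2), so we may assume that $F_i$ is $C^2$. Averaging the Jacobian along the segment gives $g=(E+E')h$. Here $E$ is symmetric with $\frac12\mathrm{Id}\preceq E\preceq\max\{\kappa_x,\kappa_y\}\mathrm{Id}$, and $E'$ is skew with $\|E'\|\le\kappa_{xy}$. Hence
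$$
\|g\|^2\le2\|Eh\|^2+2\kappa_{xy}^2\|h\|^2\le\big(2\max\{\kappa_x,\kappa_y\}+4\kappa_{xy}^2\big)\langle Eh,h\rangle .
$$
Since $\langle Eh,h\rangle=\langle g,h\rangle$, this proves (5.1).

Let $\nu=(8\kappa)^{-1/2}$ and take
$$
T_0=2\nu(\partial\varphi\times\partial\psi)+\nu\,\mathrm{Id},\qquad T_i=2\nu G_i-\nu\,\mathrm{Id}.
$$
Then (1.2) characterizes $z^*$. By (1.4), the algorithm uses $J_{\lambda T_i}$, $i\ge1$, only for $\lambda\le1$. Each such call is an ordinary implicit step on $F_i$ at a rescaled point.

By (5.1), $T_i^{-1}$ is $\nu$-strongly monotone and $T_i$ is $\nu^{-1}$-Lipschitz. Therefore $\mathcal T$ is $\nu$-strongly monotone, and its zero $w^*$ satisfies
$$
\|w-w^*\|\le\operatorname{res}(w)/\nu .
$$
Thus Theorem 5.1 with $\rho=\nu R/2$ halves a bound $R$ on the distance to $w^*$. Here $R/\rho=O(\sqrt\kappa)$ and $\ell=O(\log\kappa)$.

We arrange the halvings in cycles. A cycle starts from a point $z$ with $\|z-z^*\|\le r$. The pair $(z,(T_iz)_i)$ has a program of length one and lies within $2r/\nu$ of $w^*$. We perform $\lceil\log_2(2/\nu^2)\rceil$ halvings, keep the primal point and delete the program. The new point is within $\nu r$ of $z^*$.

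During a cycle the program length is $O(\log^{12}\kappa)$. In total, $O(\log(\kappa R_0/\varepsilon))$ halvings suffice. ∎

**Theorem 5.3.** Let (A3) hold and let $z^0\in Z$. A point $(x,y)\in Z$ with
$$
\sup_{(x',y')\in Z}\big[\mathcal L(x,y')-\mathcal L(x',y)\big]\le\varepsilon
$$
can be computed with $O(\log^{11}(2+\Gamma R_Z/\varepsilon))$ stored vectors and $\widetilde O(N+\sqrt N\,\Gamma R_Z/\varepsilon)$ expected calls.

*Proof.* Put $\gamma=R_Z/\Gamma$, $T_0=\gamma(\partial\varphi\times\partial\psi)$ and $T_i=\gamma G_i$. The operators $G_i$ have full domain, so the sum in (1.2) is maximal monotone. Its domain is bounded, so it has a zero. The pair $(z^0,0)$ is within $\sqrt2R_Z$ of a zero of $\mathcal T$.

Apply Theorem 5.1 with $\rho=\min\{\varepsilon/(3\Gamma),R_Z/\sqrt N\}$. By (2.1), we obtain $z\in Z$, $a\in\partial\varphi(x)\times\partial\psi(y)$ and $b_i\in G_i(z_i)$ with
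$$
\gamma^2\|a+\bar b\|^2+\frac1N\sum_i\|z_i-z\|^2\le\rho^2 .
$$
In particular $\|z_i-z\|\le R_Z$, and so $\|b_i\|\le\Gamma$.

Let $z'=(x',y')\in Z$. The subgradient inequalities at $(x,y')$, at $(x',y)$ and at $z_i=(x_i,y_i)$ give
$$
\begin{aligned}
F_i(x,y')-F_i(x',y)&\le F_i(x_i,y')-F_i(x',y_i)+\sqrt2\,\Gamma\|z_i-z\|\\
&\le\langle b_i,z-z'\rangle+(1+\sqrt2)\Gamma\|z_i-z\|.
\end{aligned}
$$
The regularizers contribute at most $\langle a,z-z'\rangle$. By the Cauchy–Schwarz inequality, the gap is at most
$$
R_Z\|a+\bar b\|+\frac{(1+\sqrt2)\Gamma}N\sum_i\|z_i-z\|\le3\Gamma\rho\le\varepsilon.\qquad∎
$$

**Remark 5.4.** Woodworth and Srebro [12] give lower bounds for randomized methods with gradient and proximal oracles and unlimited memory, already for minimization. In the smooth strongly convex case, the bound is $\Omega(N+\sqrt{N\kappa}\log(1/\varepsilon))$ for $\kappa\gtrsim N$ and small $\varepsilon$. In the Lipschitz case, it is $\Omega(N+\sqrt N\Gamma R_Z/\varepsilon)$ for $\varepsilon\lesssim\Gamma R_Z/\sqrt N$. In these parameters, Theorems 5.2 and 5.3 are optimal up to logarithms.

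The gradient lower bound (1.3) applies to finite sums by taking equal components. If $\kappa_x=\kappa_y=\kappa_{xy}^2$ and $N\asymp\kappa^{1/4}$, every gradient method needs $\Omega(\kappa^{3/4})$ calls. Theorem 5.2 uses $\widetilde O(\kappa^{5/8})$ calls and no table.

## 6. A Variant with Logarithmic Memory

A nested scheme reduces the storage further, at a small cost in the exponent. Fix an integer $Q\ge24$ and put
$$
\vartheta=\frac1{Q+1},\qquad n=\big\lceil\vartheta^{-1}\ln(9Q^2/\vartheta)\big\rceil .
$$

> **Algorithm 6.1.** $\mathrm{Solve}_j(\alpha,\beta,c,w)$
>
> 1. If $j=0$, return the output of one epoch of Section 3 started at $w$.
> 2. Set $w^0=w$. For $k=0,\dots,n-1$, compute
> $$w^{k+1}=\mathrm{Solve}_{j-1}\big(\alpha/Q,\ \beta/Q,\ c/Q+(1-1/Q)w^k,\ w^k\big).$$
> 3. Let $z^n$ be the primal part of $w^n$, and put $c'=\big(Q^{-2}c_0+(1-Q^{-2})z^n,\ c_1,\dots,c_N\big)$.
> 4. Return $\mathrm{Solve}_{j-1}(\alpha/Q^2,\beta,c',w^n)$.

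The last call keeps the original dual center and dual step. By induction, the output has the form $(p,U(p))$ with $U$ as in (2.3). It needs just one instruction on top of $c$, so the $n$ instructions made in line 2 can be deleted on return. The whole call therefore lengthens the program by at most $nj+O(1)$ at any time.

**Lemma 6.1.** Let $w^\circ=\mathcal J_{\alpha,\beta}(c)$. The output $w^+$ of Algorithm 6.1 satisfies
$$
\mathbb E\|w^+-w^\circ\|_{\alpha,\beta}^2\le\vartheta\|w-w^\circ\|_{\alpha,\beta}^2 .
$$

*Proof.* The case $j=0$ is Lemma 3.1. For the induction step, write $\|\cdot\|$ for $\|\cdot\|_{\alpha,\beta}$. The norm of the subproblems in line 2 is a multiple of it.

By (2.2), $w^\circ=\mathcal J_{\alpha/Q,\beta/Q}(c/Q+(1-1/Q)w^\circ)$. Let $\hat w$ be the exact solution of the $k$th subproblem. Firm nonexpansiveness gives
$$
\|\hat w-w^\circ\|^2\le(1-1/Q)\langle\hat w-w^\circ,w^k-w^\circ\rangle ,
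$$
which is equivalent to
$$
\frac{Q+1}{Q-1}\|\hat w-w^\circ\|^2+\|w^k-\hat w\|^2\le\|w^k-w^\circ\|^2 .
$$
Conditionally on $w^k$, the induction hypothesis and the Cauchy–Schwarz inequality yield
$$
\mathbb E\|w^{k+1}-w^\circ\|^2\le\big(\|\hat w-w^\circ\|+\sqrt\vartheta\|w^k-\hat w\|\big)^2\le\Big(\frac{Q-1}{Q+1}+\vartheta\Big)\|w^k-w^\circ\|^2 .
$$
The last factor equals $1-\vartheta$.

For line 4, let $\|\cdot\|'=\|\cdot\|_{\alpha/Q^2,\beta}$, so that $\|\cdot\|\le\|\cdot\|'\le Q\|\cdot\|$. If $z^n$ were replaced by $z^\circ$, the exact solution of that subproblem would be $w^\circ$. Its actual solution $\hat w$ therefore satisfies
$$
\|\hat w-w^\circ\|'\le\|w^n-w^\circ\|',\qquad\|w^n-\hat w\|'\le2\|w^n-w^\circ\|'.
$$
Using the induction hypothesis once more,
$$
\mathbb E\|w^+-w^\circ\|^2\le9Q^2(1-\vartheta)^n\|w-w^\circ\|^2\le\vartheta\|w-w^\circ\|^2.\qquad∎
$$

**Theorem 6.2.** Fix $\delta>0$. In the setting of Theorem 5.2, a point with $\mathbb E\|z-z^*\|_\mu^2\le\varepsilon^2$ can be computed with $O_\delta(\log\kappa)$ stored vectors and
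$$
O_\delta\big((N+\sqrt N\,\kappa^{1/2+\delta})\log\kappa\,\log(\kappa R_0/\varepsilon)\big)
$$
calls.

*Proof.* Since $n=O(Q\log Q)$, we can choose $Q$ with $n+1\le Q^{1+2\delta}$. Use the operators of Theorem 5.2 and take $\alpha=\beta=3/\nu$. Then $\mathcal J_{\alpha,\beta}$ is a $\frac14$-contraction and $\alpha\beta=72\kappa$. Let $j\ge0$ be the least integer with $72\kappa Q^{-2j}\le N$.

By Lemma 6.1, the map $w\mapsto\mathrm{Solve}_j(\alpha,\beta,w,w)$ multiplies the root mean square distance to $w^*$ by at most $\frac14+\frac54\sqrt\vartheta\le\frac12$. It adds one instruction to the program. It runs
$$
(n+1)^j=O_\delta\big(1+(\kappa/N)^{1/2+\delta}\big)
$$
epochs, and each epoch evaluates $O_\delta(N)$ entries.

Use this map as the halving step in the cycles of Theorem 5.2, with distances measured in root mean square. The program length stays $O_\delta(\log\kappa)$, which gives both bounds. ∎

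**Remark 6.3.** The results concern exact resolvents and asymptotic complexity. The constants in (2.8) are far too large for computation, and we report no experiments. We do not know whether a bounded number of vectors can give the same rates.
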